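\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Len}{\mathcal{L}}

\begin{document}

\title{Online Routing with Switching Costs:\\ The Exact Time--Speed Tradeoff for Near-Optimal Throughput}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A circuit switch sends data along one matching at a time and loses $\delta$ time whenever the matching changes. In online circuit switch scheduling, demands arrive over time, and an algorithm competes with the best schedule in hindsight for a time window $W$. Schwartz, Singh and Yazdanbod showed how to send a $\frac{\ee-1}{2\ee-1}-\epsilon\approx0.387-\epsilon$ fraction of the optimum in time $W+O(\delta)$.

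We determine the time and speed needed to send a $1-\epsilon$ fraction, for every constant $\epsilon>0$. The answer is an explicit curve $c(\sigma)$ given by a delay differential equation. Suppose that transmission and switching are both $\sigma\ge1$ times faster, $W$ is known, and the adversary is oblivious. Then a randomized algorithm is $(1-\epsilon)$-competitive in time $(c(\sigma)+\epsilon)W+O(\delta)$, and $c(\sigma)$ cannot be lowered, even for a single sender. Without speedup the threshold is a window of $\frac32W$. For the window $W+O(\delta)$ the threshold is a speedup of $\ee$. The same curve is the optimal randomized competitive ratio for the time needed to send all the data, up to an additive $O(\delta\log n)$ on $n$ servers.
\end{abstract}

\section{Introduction}
Optical and wireless circuit switches connect the servers of a data center by a matching that can be changed on demand. Each change stops all traffic for a fixed time $\delta$. A scheduler therefore wants to let data accumulate on a pair of servers before connecting them. This is difficult online. If it connects a pair too early, more data may arrive and it has to pay for the connection again. If it waits, it wastes time that it cannot recover.

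Schwartz, Singh and Yazdanbod~\cite{SSY} began the competitive analysis of this problem. The benchmark is the largest amount of data that a schedule knowing all arrivals can send by time $W$. They showed that no constant competitive ratio is possible unless the online algorithm gets extra resources. With $O(\delta)$ extra time, they turned a $\beta$-approximation for the offline problem into an online algorithm with ratio close to $\beta/(1+\beta)$. This gives about $0.387$ in polynomial time, and about $1/2$ with an exact offline solver.

These guarantees allow half of the throughput or more to be lost. A designer would want to know what it takes to lose almost none of it. The two natural resources are a longer time window and faster hardware, and in this paper we find the exact tradeoff between them.

\subsection{Our Results and Contributions}
A switch of \emph{speed} $\sigma$ transmits at rate $\sigma$ and changes matchings in time $\delta/\sigma$. The optimum always has speed $1$, and $\OPT(W)$ is the amount of data it can send by time $W$. The input is fixed before the algorithm makes its random choices. Constants in $O(\cdot)$ may depend on $\sigma$ and $\epsilon$, but not on the instance.

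For $\sigma>0$ let $H=H_\sigma$ be the continuous solution of
\begin{equation}\label{eq:H}
H(m)=1\quad(m\le0),\qquad\qquad \sigma H'(m)=-H(m-1)\quad(m>0).
\end{equation}
If $H$ has a zero, let $m_0$ be the first one and define
\begin{equation}\label{eq:c}
c(\sigma)=1+\frac1\sigma\int_{m_0-1}^{m_0}H(m)\,dm .
\end{equation}
Otherwise let $m_0=\infty$ and $c(\sigma)=1$. A zero exists exactly when $\sigma<\ee$. Some values follow, the middle three rounded.
\[
\begin{array}{c|ccccc}
\sigma&1&1.25&1.5&2&\ge \ee\\\hline
c(\sigma)&3/2&1.302&1.175&1.041&1
\end{array}
\]
Our first theorem shows that the resources on this curve suffice.

\begin{theorem}\label{thm:upper}
For all constants $\sigma\ge1$ and $\epsilon>0$, there is a randomized online algorithm of speed $\sigma$ that, given $W$, sends at least $(1-\epsilon)\OPT(W)$ data in expectation by time $(c(\sigma)+\epsilon)W+O(\delta)$. If $\sigma>\ee$, it does so by time $W+O(\delta)$. Its running time is polynomial in the input size and $W/\delta$.
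\end{theorem}

The demands may have any size and may overload the switch. The additive term does not depend on the number of servers. Our second theorem shows that the curve cannot be improved, regardless of running time.

\begin{theorem}\label{thm:lower}
Let $1\le\sigma<\ee$ and $1\le c<c(\sigma)$. There is $\gamma>0$ such that the following holds for every constant $C\ge0$. For every randomized online algorithm of speed $\sigma$ that is given $W$, there is an instance with one sender on which it sends at most $(1-\gamma)\OPT(W)$ data in expectation by time $cW+C\delta$.
\end{theorem}

The two ends of the curve give the following thresholds.

\begin{corollary}
Consider randomized algorithms that are given $W$. At speed $1$ and with time window $cW+O(\delta)$, competitive ratios arbitrarily close to $1$ are achievable if $c>3/2$ and are not if $c<3/2$. At speed $\sigma$ and with time window $W+O(\delta)$, they are achievable if $\sigma>\ee$ and are not if $\sigma<\ee$.
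\end{corollary}

We also consider minimizing the \emph{makespan}, the time at which all the data has been sent. Let $T^*$ be the optimal makespan and $n$ the number of servers. Here the algorithm is told nothing about the time horizon.

\begin{theorem}\label{thm:makespan}
Let $\sigma\ge1$ and $\epsilon>0$ be constants.
\begin{enumerate}
\item[(a)] There is a randomized online algorithm of speed $\sigma$ with expected makespan at most $(c(\sigma)+\epsilon)T^*+O(\delta\log n)$. Its running time is polynomial in the input size and $T^*/\delta$.
\item[(b)] No randomized online algorithm of speed $\sigma$ guarantees $(c(\sigma)-\epsilon)T^*+O(\delta\log n)$.
\item[(c)] At speed $1$, no deterministic online algorithm guarantees $(2-\epsilon)T^*+O(\delta\log n)$, and no randomized one guarantees $(2-\epsilon)T^*+o(\delta\log n)$.
\end{enumerate}
\end{theorem}

The algorithm colors the data at random and serves the colors in cyclic order. To see where~\eqref{eq:H} comes from, let $W=1$ and let $h(m)$ be the time left after $m$ passes through the colors. The color served at $m$ was last served at $m-1$. Its new data therefore arrived when the optimum had at most $h(m-1)$ time left. We show that a random fraction of a schedule can be repacked into nearly the same fraction of its time, \emph{including its switching time}. So a fraction $dm$ of the colors takes time $h(m-1)\,dm/\sigma$, which is~\eqref{eq:H}. One more pass is needed after $h$ reaches zero, and this gives~\eqref{eq:c}.

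For the lower bound we read $H$ backwards and use it as a price for switching. We construct random arrivals under which the rise in price from waiting cancels the benefit of merging two requests. As a result, observing the arrivals does not help the algorithm.

We do not determine the best throughput ratio below the curve. In particular, at speed $1$ and window $W+O(\delta)$, which is the setting of~\cite{SSY}, we show only that it is bounded away from $1$. The hidden constants in our algorithms are large and we have not optimized them.

\subsection{Related Work}
The offline throughput problem is due to Venkatakrishnan, Alizadeh and Viswanath~\cite{VAV}, and~\cite{SSY} gives a $(1-1/\ee-\epsilon)$-approximation for it. Offline makespan minimization with switching delays is studied in~\cite{CDP,LH,TD}. The closest work to ours is the online algorithm of~\cite{SSY}. We keep its idea of solving an offline problem in every round. To our knowledge, no tight tradeoff between time and speed was known for the online problem with switching delays.

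For makespan with release times, Shmoys, Wein and Williamson~\cite{SWW} showed that scheduling in successive batches loses a factor of $2$ over the offline algorithm. By Theorem~\ref{thm:makespan}, this factor is optimal for deterministic circuit switch algorithms, while randomization lowers it to $3/2$ when $T^*\gg\delta\log n$. Speed augmentation~\cite{KP} and similar forms of augmentation have been used for flow time objectives in switches without a switching delay~\cite{DM,JRS}.

The constant $\ee$ is also the optimal ratio for online maximum speed~\cite{BKP}, for machine minimization with unit jobs~\cite{DMPY}, and for randomized online bidding~\cite{CKNY}. Deciding when to serve one pair of servers resembles bidding, although we use none of these results. That~\eqref{eq:H} changes behavior at $\sigma=\ee$ is classical~\cite{GL}.

Several of our tools are standard. These include randomized rounding of a configuration linear program and splitting a graph at random before coloring its edges (see~\cite{KS}). The proof of Theorem~\ref{thm:makespan}(c) requests again what was just served, as in lower bounds for broadcast scheduling~\cite{CEGK}. It also uses exponentially many stars, as in the lower bound for online edge coloring~\cite{BMN}.

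\section{Preliminaries}
The senders and receivers form a complete bipartite graph $G=(V,E)$ with $|V|=n$, and $\delta>0$ is the switching delay. Time is continuous, a variant also allowed in~\cite{SSY}. The input is a finite set of \emph{requests}. A request brings a positive amount of data to an edge $e\in E$ at a time $t\ge0$, and an online algorithm learns of it at that time. Data is divisible, is sent only on its own edge, and waits until it is sent. Our lower bounds use integer arrival times and unit requests, so they also hold in the discrete model of~\cite{SSY}.

\begin{definition}
A \emph{configuration} $(M,\alpha)$ consists of a matching $M$ of $G$ and a length $\alpha>0$. At speed $\sigma$ it takes time $(\delta+\alpha)/\sigma$. Nothing is sent during the first $\delta/\sigma$. For the remaining $\alpha/\sigma$, each edge of $M$ may send data that has already arrived, at rate at most $\sigma$. A \emph{schedule} places configurations in disjoint time intervals.
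\end{definition}

We use K\H{o}nig's theorem: the edges of a bipartite multigraph of maximum degree $k$ can be partitioned into $k$ matchings in polynomial time. We also use a Chernoff bound. Let $Y$ be a sum of independent random variables in $[0,Q]$ with $\E[Y]\le\mu$. Then for $0<\eta\le1$ and $x\ge0$,
\begin{equation}\label{eq:chernoff}
\Pr[Y\ge(1+\eta)\mu+x]\le\exp(-\eta x/Q).
\end{equation}
This is Markov's inequality together with $\E[\exp(\eta Y/Q)]\le\exp((\ee^\eta-1)\mu/Q)\le\exp(\eta(1+\eta)\mu/Q)$.

The next lemma collects the facts we need about the curve. It is proved in Appendix~\ref{apx:missing}.

\begin{lemma}\label{lem:curve}
We have $m_0<\infty$ if and only if $\sigma<\ee$. If $m_0=\infty$, then $H(m)\to0$ as $m\to\infty$. The function $c$ is continuous on $(0,\infty)$, and $c(1)=3/2$.
\end{lemma}

\section{Online Circuit Switch Scheduling with Extra Time and Speed}
This section proves Theorems~\ref{thm:upper} and~\ref{thm:makespan}(a). We describe the algorithm in Section~\ref{sec:alg}, bound the data it sends in Section~\ref{sec:data}, and bound the time it takes in Section~\ref{sec:time}.

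\subsection{Round Robin Algorithm}\label{sec:alg}
Fix an integer $N\ge3$, which will depend only on $\sigma$ and $\epsilon$, and an integer $R\ge N^7$. For throughput we take $R=N^7$. The algorithm works in rounds $i=1,2,\ldots$, and round $i$ occupies $[t_i,t_{i+1})$. We set $t_i=0$ for $i\le1$. \emph{Period} $1$ consists of the data arriving at time $0$, and period $i\ge2$ of the data arriving in $(t_{i-1},t_i]$. Periods with index at most $0$ are empty. The \emph{view} of round $i$ is all the data of periods $i-N+1,\ldots,i$, whether or not it has been sent.

\paragraph{Items and colors.}
Let $B=N^2\delta$. Cut the data of each period on each edge into \emph{blocks} of size exactly $B$ and a \emph{remainder} of size less than $B$. The \emph{items} of round $i$ are the blocks in its view and, for each edge, the union of that edge's remainders in the view. An item $u$ has size $d_u\le NB=N^3\delta$.

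Every block and every edge receives, once, an independent uniform color in $\mathbb Z_N$. Remainders take the color of their edge. Round $i$ will serve only items of color $i\bmod N$. Each piece of data lies in $N$ consecutive views, so it can be served in only one round.

\paragraph{The linear program.}
We use only the $N^2$ lengths in $\Len=\{\delta/N,2\delta/N,\ldots,N\delta\}$. A \emph{slot} of length $\ell$ on an edge is an appearance of that edge in a configuration of length $\ell$. A \emph{bundle} is a vector $b\in\mathbb Z_{\ge0}^{\Len}$ with $\sum_\ell b_\ell\le N^4$. It says how many slots of each length an item gets. The number of bundles depends only on $N$. For the items of round $i$, consider the constraints
\begin{align*}
(\mathcal P_i)\qquad\qquad \sum_b y_{u,b}&=1&&\text{for every item }u,\\
\sum_{u\text{ at }v}\ \sum_b b_\ell\, y_{u,b}&\le z_\ell&&\text{for all }v\in V,\ \ell\in\Len,\\
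y,z&\ge0.
\end{align*}
Here an item is \emph{at} $v$ if its edge is incident to $v$. The variable $z_\ell$ stands for the number of configurations of length $\ell$. Define
\[
\cost(z)=\sum_\ell(\ell+\delta)z_\ell,\qquad
\val(y)=\sum_{u,b}y_{u,b}\min\Big(d_u,\sum_\ell\ell\, b_\ell\Big).
\]
Algorithm~\ref{alg:main} solves this program for the items of \emph{all} colors, and then carries out the part of the solution that belongs to one color.

\begin{algorithm}[ht]
\caption{Round Robin over Random Colors}\label{alg:main}
\begin{algorithmic}[1]
\State \texttt{Input:} $G,\delta,W,\sigma$, and requests arriving online.
\For{$i=1,2,\ldots$ as long as $t_{i-N}<W$}
\State\label{st:lp} At time $t_i$, maximize $\val(y)$ over $(\mathcal P_i)$ subject to $\cost(z)\le(1+\frac3N)(W-t_{i-N}+\delta)$.
\State $k_\ell\gets\lceil(1+\frac1N)z_\ell/N\rceil+R$ for each $\ell\in\Len$.
\State\label{st:clock} $t_{i+1}\gets t_i+\frac1\sigma\sum_\ell(\ell+\delta)k_\ell$.
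\State Each item $u$ of color $i\bmod N$ independently draws a bundle $b(u)$ according to $y_{u,\cdot}$.
\State Set $b(u)\gets0$ for the other items, and $Y_{v,\ell}\gets\sum_{u\text{ at }v}b_\ell(u)$ for all $v,\ell$.
\State\label{st:drop} Drop all items at every $v$ that has $Y_{v,\ell}>k_\ell$ for some $\ell$.
\State\label{st:run} Give the remaining items their bundles, using at most $k_\ell$ configurations of each length $\ell$.
\EndFor
\end{algorithmic}
\end{algorithm}

For Step~\ref{st:run}, fix $\ell$ and form the multigraph with $b_\ell(u)$ copies of the edge of each remaining item $u$. Its degree is at most $k_\ell$, so it splits into $k_\ell$ matchings. Hence the round ends by $t_{i+1}$. Each slot carries only the data of its own item.

We use a deterministic solver in Step~\ref{st:lp}. The times $t_i$, the items and the solutions $(y,z)$ are then determined by the input alone. In particular, the items of any one round have independent uniform colors.

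\subsection{The Data Sent}\label{sec:data}
We first show that the program is nearly a relaxation of the last part of an offline schedule.

\begin{lemma}\label{lem:lp}
Let $t_{i-N}<W$. Suppose that a schedule of speed $1$ sends an amount $X_i$ of the data in the view of round $i$ by time $W$. Then $(\mathcal P_i)$ has a solution with $\val(y)\ge X_i$ and $\cost(z)\le(1+\frac3N)(W-t_{i-N}+\delta)$.
\end{lemma}
\begin{proof}
Let $\Lambda=W-t_{i-N}+\delta$. No data in the view arrives before $t_{i-N}$, so we may restrict the schedule to its transmissions in $[t_{i-N},W]$. The resulting configurations satisfy $\sum(\alpha+\delta)\le\Lambda$. Let $x_e$ be the amount of the view that they send on $e$. Then $\sum_ex_e=X_i$, and $\sum_{e\ni v}x_e\le\Lambda$ for every $v$.

Cut each configuration $(M,\alpha)$ into configurations of length $N\delta$ and at most one shorter one. Round the shorter length up to a member of $\Len$. This adds at most $\delta\cdot\frac{\alpha}{N\delta}+\frac\delta N=\frac{\alpha+\delta}N$ time. Let $z_\ell$ count the new configurations of length $\ell$, so that $\cost(z)\le(1+\frac1N)\Lambda$.

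Fix an edge $e$. Lay out its items as consecutive half-open intervals starting at $0$, with the blocks first. Every item then starts at a multiple of $B$. Lay out the slots of $e$ consecutively from $0$ as well. Both layouts cover $[0,x_e)$. Give each slot that starts before $x_e$ to the item containing its starting point. In addition, give one new slot of length $N\delta$ to each item that starts in $(0,x_e)$.

An item's overlap with $[0,x_e)$ is covered by the old slots it received and by at most one slot that crosses its starting point. The new slot is at least as long as the latter. So the total length given to the item is at least its overlap. If an item has more than $N^4$ slots, keep any $N^4$ of them. Their total length is at least $N^3\delta\ge d_u$. This defines an integral $y$ with $\val(y)\ge\sum_ex_e$.

There are at most $x_e/B$ new slots on $e$, and hence at most $\Lambda/B$ at any vertex. Increasing $z_{N\delta}$ by $\Lambda/B$ makes the solution feasible. It raises the cost by $(N+1)\Lambda/N^2\le2\Lambda/N$.
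\end{proof}

Let $i^*$ be the first index with $t_{i^*}\ge W$. The last round of the algorithm is $i^*+N-1$.

\begin{lemma}\label{lem:data}
Algorithm~\ref{alg:main} sends at least $(1-\frac1N)\OPT(W)$ data in expectation.
\end{lemma}
\begin{proof}
Fix a round $i$ and an item $u$, and condition on the color and bundle of $u$. For an endpoint $v$ of its edge and a length $\ell$, the other items contribute to $Y_{v,\ell}$ a sum of independent variables in $[0,N^4]$ with mean at most $z_\ell/N$. The item $u$ contributes at most $N^4$. Apply~\eqref{eq:chernoff} with $\eta=1/N$ and take a union bound over $v$ and $\ell$. The probability that $u$ is dropped is at most
\[
2N^2\exp\big(-(R-N^4)/N^5\big)\le2N^2\exp(1-N^2)\le\frac1N .
\]
Each item has the color of the round with probability $1/N$, and then none of its data is served in another round. So round $i$ sends at least $(1-\frac1N)\val(y)/N$ in expectation.

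Apply Lemma~\ref{lem:lp} to an optimal schedule, to get $\val(y)\ge X_i$. All the data sent by that schedule belongs to periods $1,\ldots,i^*$. It therefore lies in the views of exactly $N$ of the rounds $1,\ldots,i^*+N-1$. Thus $\sum_iX_i=N\cdot\OPT(W)$, and summing over the rounds proves the lemma.
\end{proof}

\subsection{The Time Used}\label{sec:time}
The lengths of the rounds satisfy~\eqref{eq:H} only as an inequality. We must rule out that short rounds followed by long ones lead to a later finish. The next lemma does this, using $H$ read backwards as a weight.

\begin{lemma}\label{lem:compare}
Let $\sigma>0$. Let $h:\mathbb R\to\mathbb R$ be continuous, nonincreasing and piecewise linear, with $h=1$ on $(-\infty,0]$. Suppose that $-\sigma h'(m)\le\max(h(m-1),0)$ wherever $h'$ exists. Then $h(m)\ge1-c(\sigma)$ for all $m$.
\end{lemma}
\begin{proof}
We may assume that $h$ has a first zero $m^*$. Integrating the hypothesis from $m^*$ shows that $h\ge-\frac1\sigma\int_{m^*-1}^{m^*}h$ everywhere. It remains to bound this integral by $\sigma(c(\sigma)-1)$.

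Let $\pi(m)=H(m^*-m)$. Then $\pi=1$ on $[m^*,\infty)$. On $(m^*-m_0,m^*)$ we have $\pi>0$ and $\sigma\pi'(m)=\pi(m+1)$. Define
\[
I(m)=\int_m^{m+1}\pi(x)h(x-1)\,dx-\sigma\pi(m)h(m).
\]
On the same interval, wherever $h'$ exists,
\begin{align*}
I'(m)&=\pi(m+1)h(m)-\pi(m)h(m-1)-\sigma\pi'(m)h(m)-\sigma\pi(m)h'(m)\\
&=-\pi(m)\big(h(m-1)+\sigma h'(m)\big)\le0 .
\end{align*}
Since $0\le h\le1$ on $(-\infty,m^*]$, every finite $s$ with $0<s\le m_0$ satisfies
\[
\int_{m^*-1}^{m^*}h=I(m^*)\le I(m^*-s)\le\int_{m^*-s}^{m^*-s+1}\pi=\int_{s-1}^sH .
\]
If $m_0<\infty$, take $s=m_0$. Otherwise let $s\to\infty$ and use Lemma~\ref{lem:curve}.
\end{proof}

\begin{lemma}\label{lem:time}
Let $W'=W+2RN^4\delta$ and $\sigma_N=\sigma/\big((1+\frac1N)^2(1+\frac3N)\big)$. Then $t_{i^*+N}\le c(\sigma_N)W'$.
\end{lemma}
\begin{proof}
Let $\kappa=(1+\frac1N)(1+\frac3N)$, so that $1\le\kappa\le N$. We have $\sum_{\ell}(\ell+\delta)\le N^2(N+1)\delta$. By the bound on $\cost(z)$, every round $i$ satisfies
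\begin{align*}
\sigma(t_{i+1}-t_i)&\le\frac\kappa N(W-t_{i-N}+\delta)+(R+1)N^2(N+1)\delta\\
&\le\frac\kappa N(W-t_{i-N})+2RN^3\delta\ \le\ \frac\kappa N(W'-t_{i-N}).
\end{align*}
Set $h\big(\frac{i-1}{N+1}\big)=1-t_i/W'$ for all integers $i\le i^*+N$. Interpolate linearly, and keep $h$ constant after the last of these points. For a round $i$ and $\frac{i-1}{N+1}<m<\frac i{N+1}$,
\[
-\sigma_Nh'(m)=\frac{\sigma N}{\kappa}\cdot\frac{t_{i+1}-t_i}{W'}\le1-\frac{t_{i-N}}{W'}=h\Big(\frac i{N+1}-1\Big)\le h(m-1).
\]
Lemma~\ref{lem:compare} with speed $\sigma_N$ gives $1-t_{i^*+N}/W'\ge1-c(\sigma_N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $\sigma_N\to\sigma$ as $N\to\infty$. By Lemma~\ref{lem:curve} we can fix $N\ge\max(3,1/\epsilon)$ with $c(\sigma_N)\le c(\sigma)+\epsilon$. If $\sigma>\ee$, we also require $\sigma_N\ge \ee$, so that $c(\sigma_N)=1$. Lemmas~\ref{lem:data} and~\ref{lem:time} with $R=N^7$ give the guarantees.

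For the running time, ignore all but the first $W$ units of data that arrive on each edge. This does not change $\OPT(W)$, since the optimum may send the oldest data first. Each edge then has at most $1+W/B$ items per round. Every round lasts at least $\delta/\sigma$, so there are $O(1+W/\delta)$ rounds. Each of them solves a linear program and edge coloring problems of polynomial size.
\end{proof}

\subsection{Sending All the Data}
\begin{proof}[Proof of Theorem~\ref{thm:makespan}(a)]
Take $R=N^7\lceil\ln n\rceil$ and let the rounds continue indefinitely. In Step~\ref{st:lp}, minimize $\cost(z)$ subject to $\val(y)=\sum_ud_u$. Every bundle in the support of $y$ then covers its whole item. Omit Step~\ref{st:drop}, and use $\max(k_\ell,\max_vY_{v,\ell})$ configurations of length $\ell$. The times $t_i$, and with them the periods, are still defined by Step~\ref{st:clock}. The configurations of round $i$ start at $t_i$ or when those of round $i-1$ end, whichever is later. This algorithm does not use $W$.

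For the analysis let $W=T^*$. All the data is sent by the end of round $i^*+N-1$. An optimal schedule sends every view completely, so by Lemma~\ref{lem:lp} the bound $\cost(z)\le(1+\frac3N)(W-t_{i-N}+\delta)$ still holds in these rounds. Hence Lemma~\ref{lem:time} applies. By~\eqref{eq:chernoff},
\[
\E\Big[\max\big(0,\max_vY_{v,\ell}-k_\ell\big)\Big]\le n\int_0^\infty\exp\big(-(R+x)/N^5\big)\,dx\le N^5\le\frac{k_\ell}N .
\]
So the expected amount by which the length of round $i$ exceeds $t_{i+1}-t_i$ is at most $(t_{i+1}-t_i)/N$. The makespan is at most $t_{i^*+N}$ plus the sum of these excesses. Its expectation is therefore at most
\[
\Big(1+\frac1N\Big)c(\sigma_N)\big(T^*+2RN^4\delta\big),
\]
and a large enough constant $N$ gives the claim. No edge receives more than $T^*$ data, so the running time is bounded as before.
\end{proof}

\section{A Matching Lower Bound}
This section proves Theorems~\ref{thm:lower} and~\ref{thm:makespan}(b). Fix $1\le\sigma<\ee$ and $\xi>0$. The instance is a star whose requests are tiny compared with $\delta$. The optimum connects each edge once, after its last request. The online algorithm cannot tell in time which request is the last.

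\subsection{The Requests on One Edge}
Let $N$ be a large integer and $\theta=1/(\sigma N)$. We discretize~\eqref{eq:H} by
\[
g_i=1\quad(i\le0),\qquad\qquad g_{i+1}=g_i-\theta g_{i-N}\quad(i\ge0).
\]
For every fixed integer $a\ge0$ we have $\max_{i\le aN}|g_i-H(i/N)|\to0$ as $N\to\infty$. This follows by induction on $a$, comparing $g_i=1-\theta\sum_{j=0}^{i-1}g_{j-N}$ with $H(m)=1-\frac1\sigma\int_0^mH(x-1)\,dx$. The function $H$ is strictly decreasing on $[0,m_0+1]$. So for large $N$ there is $K$ with $g_0>\dots>g_K>0\ge g_{K+1}$, and $K/N\to m_0$.

Define \emph{prices} $\pi_i=g_{K-i}$ for $i\ge0$. They are positive and nondecreasing, and $\pi_i=1$ for $i\ge K$. The recurrence for $g$ gives
\begin{equation}\label{eq:prices}
\pi_i-\pi_{i-1}=\theta\pi_{i+N}\quad(1\le i\le K),\qquad\qquad\pi_0\le\theta\pi_N .
\end{equation}

An edge receives requests in \emph{epochs} $0,1,2,\ldots$ as follows. It receives one in epoch $0$. It is \emph{live} in epoch $i\ge1$ if it received a request in one of the epochs $i-N,\ldots,i-1$. A live edge receives a request in epoch $i$ with probability $1-\pi_{i-1}/\pi_i$, and an edge that is not live receives none. There are no requests after epoch $K$.

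Let $Z$ be the epoch of the last request and $S_i=\Pr[Z\ge i]$. Let $\rho_j$ be the probability of a request in epoch $j$, and let $\Pi=\sum_{j=0}^K\rho_j\pi_j$. We will see that the algorithm has to spend $\Pi$ per edge at these prices. The next lemma compares this with what it can afford before the optimum finishes.

\begin{lemma}\label{lem:process}
If $N$ is large enough, then $1=S_0>S_1>\dots>S_K>S_{K+1}=0$ and
\[
\Pi-\sigma\sum_{i=0}^K\pi_i(S_i-S_{i+1})\ \ge\ \sigma\big(c(\sigma)-1-\xi\big).
\]
\end{lemma}
\begin{proof}
Consecutive requests are at most $N$ epochs apart. So the edge is live in epoch $i\ge1$ if and only if $Z\ge i-N$. Given a request in epoch $j$, and for $j\le i\le j+N$, the probability of no request in epochs $j+1,\ldots,i$ is $\pi_j/\pi_i$. By~\eqref{eq:prices}, for $1\le i\le K$,
\[
S_i-S_{i+1}=\Pr[Z=i]=S_{i-N}\Big(1-\frac{\pi_{i-1}}{\pi_i}\Big)\frac{\pi_i}{\pi_{i+N}}=\theta S_{i-N}.
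\]
Similarly $S_0-S_1=\pi_0/\pi_N=\omega\theta$ for some $\omega\in(0,1]$. All these differences are positive, because every epoch up to $K$ has a request with positive probability. By induction, $S_i=\omega g_i+(1-\omega)g_{i-1}\ge g_i$ for all $i\le K$.

For $i\ge0$, split the event that the edge is live in epoch $i+1$ according to its latest request so far. With terms of negative index taken as zero, this gives
\[
\pi_iS_{i+1-N}=\sum_{j=i+1-N}^{i}\rho_j\pi_j .
\]
Summing over all $i\ge0$, we get $\Pi=\frac1N\sum_{i\ge0}\pi_iS_{i+1-N}$. On the other hand,
\[
\sigma\sum_{i=0}^K\pi_i(S_i-S_{i+1})\le\frac1N\sum_{i=0}^K\pi_iS_{i-N}\le\frac1N+\frac1N\sum_{i=0}^K\pi_iS_{i+1-N},
\]
since $\pi_i\le1$ and the differences $S_{i-N}-S_{i+1-N}$ sum to at most $1$. The quantity in the lemma is therefore at least
\[
\frac1N\sum_{i>K}S_{i+1-N}-\frac1N\ \ge\ \frac1N\sum_{j=K+2-N}^Kg_j-\frac1N .
\]
As $N\to\infty$, the right side tends to $\int_{m_0-1}^{m_0}H=\sigma(c(\sigma)-1)$.
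\end{proof}

\subsection{The Instance}
Fix $N$ as in Lemma~\ref{lem:process}. There is one sender, there are $p$ receivers, and $\delta=p$. Asymptotic notation now refers to $p\to\infty$ with everything else fixed. The $p$ edges follow independent copies of the process above. Each request brings one unit of data, and the requests of epoch $i\le K$ arrive at time
\[
\tau_i=\lfloor(1-S_i)p\delta\rfloor .
\]
For large $p$ these times are distinct. Write $Z_e$ for the last request epoch of edge $e$.

\begin{lemma}\label{lem:offline}
With probability $1-o(1)$ we have $T^*\le(1+o(1))p\delta$. For large $p$, we always have $T^*\le3p\delta$.
\end{lemma}
\begin{proof}
Serve the edges in order of $Z_e$. Each edge gets one configuration of length $K+1$, started as early as possible after its last request. By considering the last idle moment, we see that this schedule ends by
\[
\max_{0\le i\le K}\Big(\tau_i+(\delta+K+1)\cdot|\{e:Z_e\ge i\}|\Big).
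\]
This is at most $3p\delta$ once $\delta\ge K+1$. By the law of large numbers, with probability $1-o(1)$ all the counts are $(S_i+o(1))p$.
\end{proof}

Now fix a deterministic online algorithm of speed $\sigma$. For $i<K$, say that it \emph{visits} $e$ in epoch $i$ if it sends data on $e$ during $[\tau_i,\tau_{i+1})$. Let $U$ be the number of edges $e$ with no visit in any epoch $i$ satisfying $Z_e\le i<K$. Each of them has at least one unit of data waiting at time $\tau_K$.

\begin{lemma}\label{lem:online}
$\E[U]\ge\sigma p\,\big(c(\sigma)-1+S_K-\xi\big)-O(1)$.
\end{lemma}
\begin{proof}
Let $\mathcal F_i$ be the history of the requests on all edges through epoch $i$. It determines the visits of epoch $i$. Condition on a history $\mathcal F_j$ in which $e$ has a request in epoch $j$. For $j\le i\le K$ let
\[
A_i=\pi_i\cdot\mathbf 1[\,e\text{ has no request in epochs }j+1,\ldots,i\,].
\]
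Given $\mathcal F_{i-1}$, the probability that $e$ has no request in epoch $i$ is at least $\pi_{i-1}/\pi_i$. So $(A_i)$ is a submartingale. Let $\nu$ be the first epoch in $\{j,\ldots,K-1\}$ in which $e$ is visited, or $K$ if there is none. This is a bounded stopping time, and hence $\E[A_\nu\mid\mathcal F_j]\ge A_j=\pi_j$. Call $A_\nu$ the \emph{charge} of this request. The expected total charge of all requests is at least $p\Pi$.

A request has nonzero charge only if it is the latest request on $e$ as of epoch $\nu$. So the requests on $e$ with nonzero charge have distinct values of $\nu$. If $\nu<K$, the charge is $\pi_\nu$ and $e$ is visited in epoch $\nu$. If $\nu=K$, the charge is $1$ and $e$ is counted in $U$. Writing $n_i$ for the number of edges visited in epoch $i$, we obtain
\[
\E\Big[U+\sum_{i<K}\pi_in_i\Big]\ge p\Pi .
\]
There is only one sender, so transmissions on different edges are at least $\delta/\sigma$ apart. Thus $n_i\le1+\sigma(\tau_{i+1}-\tau_i)/\delta=\sigma p(S_i-S_{i+1})+O(1)$. The claim now follows from Lemma~\ref{lem:process}, where the term $i=K$ of the sum equals $S_K$.
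\end{proof}

Lemma~\ref{lem:online} also holds for randomized algorithms, by conditioning on their coins.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\xi=(c(\sigma)-c)/(c+3)$ and $W=\lceil(1+\xi)p\delta\rceil$. Between time $\tau_K$ and time $cW+C\delta$, the algorithm transmits on at most $\sigma p\,(c(1+\xi)-1+S_K)+O(1)$ edges. By Lemma~\ref{lem:online}, the expected amount of data it leaves unsent is at least
\[
\sigma p\,\big(c(\sigma)-\xi-c(1+\xi)\big)-O(1)\ge2\xi p-O(1).
\]
The total data is at most $(K+1)p$. By Lemma~\ref{lem:offline}, the optimum leaves $o(p)$ data unsent in expectation. For large $p$, the expected amount sent by the algorithm is therefore at most
\[
\E[\OPT(W)]-\xi p\le(1-\gamma)\,\E[\OPT(W)],\qquad\text{where }\gamma=\frac{\xi}{K+1}.
\]
Some instance in the support of the distribution satisfies the same inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:makespan}(b)]
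For $\sigma\ge \ee$ we have $c(\sigma)=1$, and a single request arriving very late proves the claim. Let $\sigma<\ee$ and take $\xi=\epsilon/2$. Since $S_K>0$, we have $U\ge1$ with probability $1-o(1)$. In that case the makespan is at least $\tau_K+(U-1)\delta/\sigma$. By Lemma~\ref{lem:online}, its expectation is at least $(c(\sigma)-\xi-o(1))p\delta$. Meanwhile $\E[T^*]\le(1+o(1))p\delta$ by Lemma~\ref{lem:offline}, and $\delta\log n=o(p\delta)$.
\end{proof}

These proofs use only the switching time of the online algorithm. They remain valid if its links are arbitrarily fast.

\appendix
\section{Missing Proofs}\label{apx:missing}
\begin{proof}[Proof of Lemma~\ref{lem:curve}]
The first statement is classical~\cite{GL}, and we include the short argument. Let $\lambda=-H'/H$ on $(0,m_0)$, and let $\lambda=0$ on $(-\infty,0]$. For $0<m<m_0$,
\[
\lambda(m)=\frac{H(m-1)}{\sigma H(m)}=\frac1\sigma\exp\Big(\int_{m-1}^m\lambda\Big).
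\]
Suppose that $\sigma\ge \ee$. The function $\lambda$ is continuous on $(0,m_0)$ and starts at $1/\sigma<1$. At a first point with $\lambda(m)=1$, the display would give $\lambda(m)<\ee/\sigma\le1$. So $\lambda<1$ and $H(m)\ge\exp(-m)$ on $(0,m_0)$, which forces $m_0=\infty$.

Suppose that $\sigma<\ee$ and $m_0=\infty$. Let $a_k=\inf_{m>k}\lambda(m)$. Then $a_0\ge1/\sigma$ and $a_{k+1}\ge\exp(a_k)/\sigma\ge(\ee/\sigma)a_k$, so $\lambda(m)\to\infty$. But for $x>0$,
\[
H(x+\tfrac12)\ge H(x+\tfrac12)-H(x+1)=\frac1\sigma\int_{x-1/2}^xH\ge\frac{H(x)}{2\sigma}.
\]
Thus $\int_x^{x+1/2}\lambda\le\ln(2\sigma)$ for all $x>0$, a contradiction.

If $m_0=\infty$, then $H$ decreases to a limit. The limit is $0$, since otherwise~\eqref{eq:H} keeps $H'$ below a negative constant.

Integrating~\eqref{eq:H} one unit interval at a time gives the locally finite sum
\[
H_\sigma(m)=1+\sum_{k\ge1}\frac{(-1)^k\max(m-k+1,0)^k}{k!\,\sigma^k},
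\]
which is jointly continuous in $\sigma$ and $m$. For $\sigma<\ee$, the function $H_\sigma$ is strictly decreasing on $[0,m_0+1]$ and changes sign at $m_0$. Hence $m_0$ and $c$ are continuous on $(0,\ee)$. For continuity at $\ee$, fix $a>0$. Since $H_{\ee}$ is positive on $[0,a+1]$, every $\sigma<\ee$ close enough to $\ee$ has $m_0>a+1$. For such $\sigma$ we have $0\le c(\sigma)-1\le H_\sigma(a)/\sigma$. Letting $\sigma\to \ee$ and then $a\to\infty$ shows that $c(\sigma)\to1$.

Finally, $H_1(m)=1-m$ on $[0,1]$, so $m_0=1$ and $c(1)=3/2$.
\end{proof}

\section{Randomization and the Additive Term}
\begin{proof}[Proof of Theorem~\ref{thm:makespan}(c)]
Fix an integer $k\ge2$ with $(2-\epsilon)(1+1/k)<2$. Let $p$ be a large multiple of $k$, let $\delta=p$, and consider a star with one sender and $p$ receivers. Every edge gets a unit request at time $0$. Divide $[0,p\delta)$ into $k$ equal phases. At the end of phase $j$, every edge in a set $F_j$ of $p/k+1$ edges gets another unit request.

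At most $(k-j+1)(p/k+1)$ edges have a request at the end of phase $j$ or later. So for any choice of the sets, the schedule in the proof of Lemma~\ref{lem:offline}, with configurations of length $k+1$, ends by $(1+1/k+o(1))p\delta$. We may align its configurations to multiples of $\delta+k+1$. The same bound on $T^*$ then holds for any number of disjoint stars, each with its own sets.

An online algorithm of speed $1$ transmits on at most $p/k+1$ edges of a star in one phase. Call $F_j$ \emph{correct} if it contains all the edges used in phase $j$. If all $k$ sets of a star are correct, then all its edges have data waiting at time $p\delta$, and the makespan is at least $(2p-1)\delta$. Against a deterministic algorithm the adversary can choose correct sets on one star. Since $\delta\log n=o(p\delta)$, this proves the first claim.

Against a randomized algorithm, take $2^{(k+1)p}$ disjoint stars and choose all their sets independently and uniformly in advance. Given the history before the requests that end phase $j$, each star's set $F_j$ is correct with probability at least $2^{-p}$, independently of the other stars. Apply Chebyshev's inequality once per phase. With probability $1-o(1)$, for every $j\le k$, at least $2^{(k+1-j)p-j}$ stars have their first $j$ sets correct. The expected makespan is therefore at least $(2-o(1))p\delta$. Here $\log n=O(p)$, so an additive term $o(\delta\log n)$ is $o(p\delta)$. This proves the second claim.
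\end{proof}

\end{document}
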